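# A Short Proof of the Independence of the Learning Problems in Wrapper Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning an island wrapper from marked documents leads to three types of language learning problems. Grieser and Lange (2001) stated that these three problems and the problem of learning the delimiter languages directly are pairwise independent, and they sketched seven of the twelve separations required.

We prove all twelve by one elementary construction over two letters. For each of the four problems, it gives a class of regular languages for which that problem alone is solvable. All negative assertions follow from one argument about increasing chains. Two of the four learners are constant, and the other two read their hypotheses off the examples.

## Motivation and Introduction

A wrapper extracts information from a Web page by recognizing the strings that surround it. A user who trains a wrapper marks the information, but not these delimiters. The learner therefore sees delimiters only as parts of longer strings, and one may ask whether this makes learning easier or harder.

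According to Theorem 2 of (Grieser & Lange 2001), both can happen: among the four learning problems $LP_0,\dots,LP_3$ recalled below, solvability of one never implies solvability of another. Their proof sketch treats two unrelated classes, $\mathcal C_A$ and $\mathcal C_B$. It does not separate $LP_0$ from $LP_1$ in either direction, and it gives no class for which $LP_3$ is unsolvable. We know of no other published proof.

Our construction builds on three features of their class $\mathcal C_A$: it contains an increasing chain, its languages all have the same delimiter-free strings, and it uses an extra word that matters for some problems but not for others. We also use the familiar device of letting a language contain a word that encodes its index. The simplification comes from working with the words $a^xba^y$. Bounding $x$, bounding $y$, bounding both, or bounding at least one gives four chains with the same union. These can be analyzed together, and they suffice for all twelve cases. The proof is self-contained.

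## Preliminaries

A class of nonempty languages is *indexable* if it has an enumeration in which membership is uniformly decidable. A *text* for a language $K$ is an infinite sequence listing exactly the words of $K$. A learner (IIM) is an algorithm that maps initial segments of a text to hypotheses. It *learns* a class if, on every text for every member $K$, its hypotheses stabilize on a description of $K$ (Gold 1967). *LimTxt* is the collection of indexable classes that can be learned in this way.

We write $K_n\nearrow K$ if the languages $K_n$ are nonempty proper subsets of $K$, satisfy $K_n\subseteq K_{n+1}$, and have union $K$. The following standard lemma goes back to Gold (1967); see also (Bonato 2006, Theorem 3.13).

**Lemma 1** *If $K_n\nearrow K$, then no class containing $K$ and all $K_n$ is in LimTxt.*

*Proof.* Suppose that $M$ learns such a class, and let $z_1,z_2,\dots$ be a text for $K$. We build another text in stages. At stage $s$, append $z_s$. The finitely many words listed so far lie in some $K_n$. Continue with a text for $K_n$ until $M$ outputs a description of $K_n$, as it eventually must. The result of all stages is a text for $K$ on which $M$ is wrong infinitely often. □

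## Island Wrappers

For $L\subseteq\Sigma^*$, let $\tilde\Sigma_L^*$ be the set of words with no substring in $L$, and let $\tilde\Sigma_L^+$ be the set of nonempty such words.

An island wrapper (Thomas 1999) is specified by pairs of left and right *delimiter languages*. It extracts tuples of strings, each enclosed by a left and a right delimiter. An extracted string may not contain any of its own right delimiters, and the gap before the next left delimiter may not contain any word of that delimiter's language.

## Learning Island Wrappers

### The four learning problems

Let $\#\notin\Sigma$. Grieser and Lange associate the following languages with the beginning of a marked document, its end, and the passage from one marked string to the next:

$$
\begin{aligned}
T_1(L)&=\Sigma^*L,\\
T_2(L)&=\tilde\Sigma_L^+\,\#\,L\,\Sigma^*,\\
T_3(L,L')&=\tilde\Sigma_L^+\,\#\,L\,\tilde\Sigma_{L'}^*\,L'.
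\end{aligned}
$$

We put $T_0(L)=L$ and abbreviate $T_3(L,L)$ to $T_3(L)$.

**Definition 1** (Grieser & Lange 2001) For an indexable class $\mathcal C$, put $T_i(\mathcal C)=\{T_i(L)\mid L\in\mathcal C\}$ for $i=0,1,2$, and $T_3(\mathcal C)=\{T_3(L,L')\mid L,L'\in\mathcal C\}$. The problem $LP_i(\mathcal C)$ is *solvable* if $T_i(\mathcal C)\in\mathit{LimTxt}$.

### Relations between the four learning problems

An example shows the mechanism. Let $\Sigma=\{a,b\}$ and $Q=a^*ba^*$. For $n\ge2$, let

$$
U_n=\{a^xba^y\mid x<n\},\qquad V_n=\{a^xba^y\mid y<n\},
$$

where $x,y\ge0$. The operator $T_1$ allows an arbitrary prefix, so it erases the bound in $U_n$ and preserves the bound in $V_n$. It thus collapses the first chain to one language, while the second remains an obstacle to learning. For $T_2$, the roles are exchanged. Taking intersections and unions of the two chains leads to the full result.

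**Theorem 2** *For each $i\in\{0,1,2,3\}$, there is an indexable class $\mathcal C_i$ of regular languages over $\{a,b\}$ with the following properties.*

- (i) *$LP_i(\mathcal C_i)$ is solvable.*
- (ii) *$LP_j(\mathcal C_i)$ is unsolvable for every $j\in\{0,1,2,3\}\setminus\{i\}$.*

*Proof.* Put $X=a^*b\cup ba^*$, $S_n=U_n\cap V_n$, and $P_n=S_n\cup\{b^n\}$. The classes are

$$
\begin{aligned}
\mathcal C_0&=\{X\}\cup\{S_n\mid n\ge2\},\\
\mathcal C_1&=\{Q\}\cup\{U_n\mid n\ge2\},\\
\mathcal C_2&=\{Q\}\cup\{V_n\mid n\ge2\},\\
\mathcal C_3&=\{Q\}\cup\{U_n\cup V_n,\ P_n\mid n\ge2\}.
\end{aligned}
$$

Regular expressions for their members can be computed from $n$, so the classes are indexable.

Each of these languages $L$ contains the word $b$, and each word of $L$ contains the letter $b$. Hence $\tilde\Sigma_L^*=a^*$, and the operators take the form

$$
\begin{aligned}
T_1(L)&=\Sigma^*(a^*L),\\
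T_2(L)&=a^+\#\,(La^*)\,\Sigma^*,\\
T_3(L,L')&=a^+\#\,(La^*)(a^*L').
\end{aligned}\tag{1}
$$

If $X\subseteq L\subseteq Q$, then $a^*L=La^*=Q$. In particular:

> (∗) In any argument of $T_1$, $T_2$ or $T_3$, replacing $X$ or $U_n\cup V_n$ by $Q$ does not change the value.

*Assertion (ii).* Each of the chains $U_n$, $V_n$, $S_n$ and $U_n\cup V_n$ is increasing with union $Q$. Concatenation preserves increasing unions. So, by (1), the image of each chain under any $T_j$ is increasing with union $T_j(Q)$. It remains to see when all terms differ from $T_j(Q)$.

For $j=0$ they always do, because $a^nba^n\notin U_n\cup V_n$. In a word of $T_2(U_n)$ or $T_3(U_n)$, fewer than $n$ letters stand between $\#$ and the first $b$. In a word of $T_1(V_n)$ or $T_3(V_n)$, fewer than $n$ letters follow the last $b$. The images of $S_n$ inherit these bounds, whereas the images of $Q$ obey no such bounds. Thus $T_j(K_n)\nearrow T_j(Q)$ in the following cases.

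| $K_n$ | $j$ |
|---|---|
| $U_n$ | $0,2,3$ |
| $V_n$ | $0,1,3$ |
| $S_n$ | $1,2,3$ |
| $U_n\cup V_n$ | $0$ |

Now apply Lemma 1. The first two rows give (ii) for $\mathcal C_1$ and $\mathcal C_2$. The third gives (ii) for $\mathcal C_0$, since $T_j(X)=T_j(Q)$ for $j=1,2,3$ by (∗).

For $\mathcal C_3$, the fourth row settles $j=0$. The third row settles $j=1,2$, since $b^n$ begins and ends with the word $b\in S_n$, and so $T_j(P_n)=T_j(S_n)$ for these $j$.

*Assertion (i).* We have $a^*U_n=V_na^*=Q$. By (1), each of $T_1(\mathcal C_1)$ and $T_2(\mathcal C_2)$ consists of a single language, and a constant IIM learns it.

The class $\mathcal C_0$ is learned as follows.

> **IIM $M_0$:** Conjecture $X$ until $aba$ appears. From then on, conjecture $S_n$, where $n-1$ is the length of the longest block of $a$'s in the words seen so far.

This is correct because $aba$ lies in every $S_n$ but not in $X$, and the longest block of $a$'s occurring in $S_n$ has length $n-1$.

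Finally, by (∗), every member of $T_3(\mathcal C_3)$ has the form $T_3(L,L')$ with $L,L'\in\{Q,P_2,P_3,\dots\}$. For such $L,L'$ and all $k\ge2$, we claim that

$$
\begin{aligned}
a\#b^kab\in T_3(L,L')&\iff L=P_k,\\
a\#bab^k\in T_3(L,L')&\iff L'=P_k.
\end{aligned}\tag{2}
$$

The implications from right to left hold because $b\in L\cap L'$. Conversely, let $b^kab=ua^mv$ with $u\in L$ and $v\in L'$. Every word of $L\cup L'$ contains exactly one $b$ or is a positive power of $b$. Hence the suffix $v$ is $b$ or $ab$. Then $u$ contains exactly $k\ge2$ letters $b$, which forces $u=b^k$ and $L=P_k$. The second equivalence is symmetric.

> **IIM $M_3$:** Keep a pair $(H,H')$, initially $(Q,Q)$, and conjecture $T_3(H,H')$. On seeing $a\#b^kab$ with $k\ge2$, set $H=P_k$. On seeing $a\#bab^k$ with $k\ge2$, set $H'=P_k$.

By (2), a component whose true value is $Q$ is never changed. A component whose true value is $P_k$ eventually receives that value and keeps it. So $M_3$ learns $T_3(\mathcal C_3)$. □

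For every ordered pair $i\ne j$, the class $\mathcal C_i$ therefore makes $LP_i$ solvable and $LP_j$ unsolvable. This is the theorem of Grieser and Lange, with the addition that the class does not depend on $j$.

### Variants of the formulation

The following remarks concern conventions and are not needed for the proof.

*The index range.* The theorem in (Grieser & Lange 2001) is printed with $i,j\in\{1,\dots,4\}$, while their definition and proof use $0,\dots,3$, as we do. The printed range cannot refer to their later auxiliary operator $T_4(L)=L\Sigma^*$, since the case $(i,j)=(4,2)$ would then be false. Indeed, deleting everything up to and including $\#$ turns a text for $T_2(L)$ into one for $L\Sigma^*$, and $T_2(L)=T_2(L\Sigma^*)$. So a learner for $T_4(\mathcal C)$ yields one for $T_2(\mathcal C)$.

*Nonempty gaps.* Their definition of a marked example has $\tilde\Sigma_{L'}^+$ where $T_3$ has $\tilde\Sigma_{L'}^*$. Under that convention, the last line of (1) becomes $a^+\#(La^*)\,a\,(a^*L')$, and the rest of the proof is unchanged.

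*Larger alphabets.* For any finite $\Sigma\supseteq\{a,b\}$, let $h$ be the morphism that fixes $a$ and $\#$ and sends all other letters to $b$. Replace each delimiter language $L$ by $h^{-1}(L)$. The delimiter-free words are still $a^*$, so every language $K$ to be learned is replaced by $h^{-1}(K)$. Texts for $K$ and $h^{-1}(K)$ translate effectively into each other, and so do hypotheses. Hence Theorem 2 holds over every alphabet with at least two letters.
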